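\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Detecting Unsafe Actions in Finite Time\\ with a Single Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Castellano, Min, Bazerque and Mallada on learning under almost sure constraints. The theorem says that their Barrier Learner finds every unsafe state-action pair of a Markov Decision Process (MDP) within $(L+1)\frac{n}{\rho}\log(n+1)$ samples in expectation. Here $n$ is the number of pairs, $L$ is the lag of the MDP, and $\rho$ bounds its non-zero probabilities from below. The original argument passes through two auxiliary algorithms, a coupling, and a theorem on bandits. We show instead that one explicit function of the learner's table falls by at least $\rho/n$ per sample on average. This yields the bound with the natural logarithm, and also a bound on exposure that does not depend on the number of safe pairs.
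\end{abstract}

\begin{IEEEkeywords}
Markov processes, randomized algorithms, safe reinforcement learning, Lyapunov methods
\end{IEEEkeywords}

\section{Introduction}

An agent that must avoid damage with probability one needs to know which actions are unsafe. These include actions that do no immediate harm but can lead to a state where every choice carries a risk. Castellano, Min, Bazerque and Mallada \cite{tac} proposed a model-free algorithm for finding them, the \emph{Barrier Learner}. Their central result \cite[Theorem 7]{tac} is an explicit bound on the expected number of samples it needs.

The obstacle in the analysis is that detections depend on one another. A pair may be undetectable until all the actions at one of its successors have been detected, and each detection changes the sampling distribution. There are two ways to deal with this.

The first, taken in \cite[Appendix D]{tac}, is to modify the process. The learner is rewritten as a rejection sampler, which is coupled with a slower algorithm that treats one layer of states at a time. The slower run is cut into stages at stopping times. Each stage is then bounded by a separately proved theorem on multi-armed bandits.

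The second, taken here, is to leave the process as it is and to find a measure of the remaining work that decreases at a steady rate, whatever the order of the detections.

\subsection{Contributions}

We prove the theorem by examining a single step of the actual algorithm. Let $m_l$ count the undetected pairs that are $l$ steps from damage. We show that $\sum_l\ln(2m_l+1)$ has a constant negative drift until the learner is done. This replaces both auxiliary algorithms, the coupling, the stages and the bandit theorem. No outside result is used.

The argument gives the bound with the natural logarithm (Remark \ref{rmk:log}) and sharpens the exposure bound of \cite{tac}. As a separate addition, we improve the high-probability bound.

Two hypotheses are stated here in the form in which the proof in \cite{tac} uses them: $\rho$ also bounds the non-zero probabilities of damage, and immediate damage counts in every layer of the recursion that defines the lag. The bound is false if either is dropped (Appendix \ref{app:hyp}).

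\subsection{Related work}

\textbf{Learning under almost sure constraints.} The only earlier proof of the theorem that we know is the one in \cite{tac}. We keep two of its ideas: the unsafe region is arranged in layers, and a layer becomes detectable once the earlier ones are known. The companion paper \cite{l4dc} has a short union-bound analysis with no dependence on the lag. It concerns a different algorithm, which stores an empirical transition kernel, and so it does not cover the Barrier Learner.

\textbf{Attractors in MDPs.} The sets $U_l$ below are the levels of the \emph{random attractor} used in probabilistic verification (see, e.g., \cite{attractor}), written for state-action pairs. The description of the unsafe set in Lemma \ref{lem:unsafe} is standard there.

\textbf{Drift analysis.} Bounding a hitting time by the expected decrease of a potential is a classical technique \cite{hajek,heyao}. The telescoping step that we use, and the idea of rescaling a count so that its drift becomes constant, are explained in Lengler's survey \cite{lengler}. G\"obel, K\"otzing and Krejca \cite{gkk} use drift to simplify several classical analyses, including that of the coupon collector. What we add is a potential that handles all the layers at once and gives the required constant.

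\subsection{Outline of the paper}

Sections \ref{sec:problem} and \ref{sec:learning} describe the problem and the algorithm. Section \ref{sec:analysis} proves the theorem, and Section \ref{sec:further} gives the further bounds. The appendices compare our hypotheses with those of \cite{tac} and prove the high-probability bound.

\section{Assured Reinforcement Learning}

\subsection{Problem formulation}\label{sec:problem}

Fix an MDP with finite sets $\cS$ of states and $\cA$ of actions, and let $n:=|\cS||\cA|$. Playing a pair $x=(s,a)$ produces a random next state $S'$ and a damage indicator $D\in\{0,1\}$. Rewards play no part in what follows.

\begin{definition}[Safe pairs]
A pair $x$ is \emph{safe} if some policy, started from $x$, almost surely never incurs damage. Otherwise it is \emph{unsafe}. The optimal barrier function $B^*$ equals $0$ on safe pairs and $-\infty$ on unsafe ones.
\end{definition}

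\begin{assumption}\label{ass:rho}
There is $\rho\in(0,1]$ such that each of the probabilities $\Prob(S'=s'\mid x)$ and $\Prob(D=1\mid x)$ is either zero or at least $\rho$.
\end{assumption}

\subsection{Barrier learning}\label{sec:learning}

Algorithm \ref{alg:learner} is the learner of \cite{tac}. We study its detection time
\[
T:=\min\{t:B^{(t)}=B^*\}.
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
Set $B^{(0)}\equiv 0$\;
\For{$t=0,1,\ldots$}{
Draw $x_t$ uniformly from $\{x:B^{(t)}(x)=0\}$\;
Play $x_t$ and observe $(s',d)$\;
$B^{(t+1)}\leftarrow B^{(t)}$\;
Add $\ln(1-d)+\max_a B^{(t)}(s',a)$ to $B^{(t+1)}(x_t)$\;
}
\caption{Barrier Learner \cite{tac}}
\label{alg:learner}
\end{algorithm}

Call the pairs in $F_t:=\{x:B^{(t)}(x)=-\infty\}$ \emph{flagged}, and let $n_t:=n-|F_t|$. If $n_t=0$, sampling stops and the table stays fixed. For $F\subseteq\cS\times\cA$, put
\[
h(x,F):=\Prob\big(D=1\ \text{or}\ \{S'\}\times\cA\subseteq F\ \big|\ x\big).
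\]
A step of the algorithm flags $x_t$ with probability $h(x_t,F_t)$ and changes nothing else. The function $h$ is non-decreasing in $F$. By Assumption \ref{ass:rho}, its non-zero values are at least $\rho$.

\begin{definition}[Lag]\label{def:lag}
Let $U_0:=\emptyset$ and
\[
U_l:=\{x:h(x,U_{l-1})>0\},\qquad l\geq 1.
\]
Since $h$ is monotone, these sets increase to a limit $U$. The \emph{lag} is the least integer $L\geq1$ with $U_{L+1}=U$.
\end{definition}

In \cite{tac} the lag is defined through layers of states. Using pairs can only make it smaller (Appendix \ref{app:hyp}).

\begin{lemma}[Unsafe set]\label{lem:unsafe}
The set of unsafe pairs is $U$, and almost surely $F_t\subseteq U$ for all $t$.
\end{lemma}

\begin{proof}
With positive probability, a pair in $U_l$ causes damage or leads to a state whose pairs all lie in $U_{l-1}$. By induction on $l$, it is unsafe.

If $x\notin U$, then $h(x,U)=0$. So almost surely $x$ causes no damage and leads to a state that has a pair outside $U$. Always playing such a pair avoids damage forever, and hence $x$ is safe. Also, while $F_t\subseteq U$ we have $h(x,F_t)\leq h(x,U)=0$, so no pair outside $U$ is ever flagged.
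\end{proof}

\subsection{Performance analysis}\label{sec:analysis}

\begin{theorem}[Expected detection time]\label{thm:main}
Under Assumption \ref{ass:rho}, Algorithm \ref{alg:learner} satisfies
\begin{equation}\label{eq:main}
\E[T]\leq (L+1)\frac{|\cS||\cA|}{\rho}\ln\big(|\cS||\cA|+1\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $m_l(t)$ be the number of unflagged pairs in $U_l\setminus U_{l-1}$ at time $t$, and set
\[
V_t:=\sum_{l=1}^{L+1}\ln\big(2m_l(t)+1\big).
\]
This quantity is non-negative and never increases.

Suppose $t<T$. By Lemma \ref{lem:unsafe}, there is a least $l$ with $m:=m_l(t)\geq1$. Then $U_{l-1}\subseteq F_t$, so each of these $m$ pairs has $h(x,F_t)\geq h(x,U_{l-1})\geq\rho$. The next step therefore flags one of them with probability at least $m\rho/n_t$. When it does, $V_t$ falls by
\[
\ln\frac{2m+1}{2m-1}=\int_{m-1/2}^{m+1/2}\frac{du}{u}\geq\frac1m,
\]
by convexity of $1/u$. The factors of $m$ cancel, leaving
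\begin{equation}\label{eq:drift}
\E[V_t-V_{t+1}\mid F_t]\geq\frac{\rho}{n_t}\geq\frac{\rho}{n}
\qquad\text{on }\{t<T\}.
\end{equation}
Taking expectations and summing over $t$ gives
\[
\frac{\rho}{n}\E[T]=\frac{\rho}{n}\sum_{t\geq0}\Prob(T>t)
\leq\sum_{t\geq0}\E[V_t-V_{t+1}]\leq V_0.
\]
Finally, $\sum_l m_l(0)=|U|$ and $L+1\geq2$, so concavity of the logarithm gives
\begin{equation}\label{eq:start}
\frac{V_0}{L+1}\leq\ln\Big(1+\frac{2|U|}{L+1}\Big)\leq\ln(|U|+1).
\end{equation}
Since $|U|\leq n$, this proves \eqref{eq:main}.
\end{proof}

The learner may flag a pair in a later layer before it has finished an earlier one. In \cite{tac} the slower algorithm forbids this, and the coupling justifies the restriction. Here such a step needs no attention, because it only lowers $V_t$.

\begin{remark}[Base of the logarithm]\label{rmk:log}
The proof in \cite{tac} ends with the estimate $\sum_{k=1}^n1/k\leq\log(n+1)$, which holds in base $2$ but fails in base $e$. Theorem \ref{thm:main} gives the stated bound in either base. The two logarithmic estimates above would also repair that last step, if applied to \cite[Theorem 9]{tac}.
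\end{remark}

\subsection{Exposure and sample complexity}\label{sec:further}

The total \emph{exposure} $E_\infty$ is the number of times $t$ at which $x_t$ is unsafe. In \cite[Corollary 2]{tac}, expected exposure is bounded by the right side of \eqref{eq:main}. The first inequality in \eqref{eq:drift} allows us to replace $n$ by the number of unsafe pairs.

\begin{corollary}[Expected exposure]
Under Assumption \ref{ass:rho},
\[
\E[E_\infty]\leq(L+1)\frac{|U|}{\rho}\ln(|U|+1).
\]
\end{corollary}

\begin{proof}
Given $F_t$, the probability of drawing an unsafe pair is at most $|U|/n_t$ if $t<T$, and is zero otherwise. By \eqref{eq:drift}, it is at most $(|U|/\rho)\,\E[V_t-V_{t+1}\mid F_t]$. Take expectations, sum over $t$, and apply \eqref{eq:start}.
\end{proof}

The next result is not needed for Theorem \ref{thm:main}.

\begin{proposition}[Sample-complexity bound]\label{prop:tail}
Let Assumption \ref{ass:rho} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $T\leq\lceil nK_\delta/\rho\rceil$, where
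\[
K_\delta:=\min\Big\{\ln\frac n\delta+L\ln n,\ \ 2\ln\frac n\delta+2L\ln(2|\cA|)\Big\}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:tail}.
\end{proof}

For comparison, \cite[Corollary 3]{tac} multiplies the whole of \eqref{eq:main} by $1+\log(1/\delta)$. In the second expression for $K_\delta$, the lag multiplies neither $\ln(1/\delta)$ nor $\ln|\cS|$.

\section{Conclusions}

The finite-time guarantee for the Barrier Learner comes from one cancellation. If $m$ pairs remain in the first unfinished layer, one of them is detected with probability at least $m\rho/n$, and this lowers the Lyapunov function by at least $1/m$. Summing the resulting drift bounds both the detection time and the exposure.

\appendices

\section{Comparison of Hypotheses}\label{app:hyp}

\subsection{The lag}

In \cite{tac} the states are split into cells $\cS_1,\ldots,\cS_{L'+1}$, and the lag is $L'\geq1$. The cell $\cS_1$ holds the states at which every action can cause damage. For $l\geq2$, the cell $\cS_l$ holds the remaining states at which every action can lead into an earlier cell. When there are no such states, whatever remains forms the last cell.

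By induction, $\cS_l\times\cA\subseteq U_l$ for $l\leq L'$. The proof in \cite{tac} relies on the property that each unsafe pair of the last cell can cause damage or lead into an earlier cell. Such pairs lie in $U_{L'+1}$. Hence $U_{L'+1}=U$ and $L\leq L'$, so \eqref{eq:main} holds with $L'$ in place of $L$.

This property always holds if ``can lead into'' is read as ``can cause damage or lead into''. Indeed, the first $l$ cells produced by the rule then make up exactly $\{s:\{s\}\times\cA\subseteq U_l\}$. At $l=L'+1$ this set either equals $\cS$ or has stopped growing. In both cases $U_{L'+1}=U$, which is the property.

Without that reading, both the property and the bound can fail. Take states $z,s_1,\ldots,s_k$, actions $a,b$, and the following deterministic transitions.
\begin{itemize}
\item Both actions at $z$ stay at $z$ without damage.
\item All pairs $(s_i,a)$, and the pair $(s_1,b)$, cause damage and lead to $z$.
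\item For $i\geq2$, the pair $(s_i,b)$ leads to $s_{i-1}$ without damage.
\end{itemize}
The literal rule gives $\cS_1=\{s_1\}$ and $L'=1$. As $\rho=1$, the bound would be $O(k\ln k)$. But the pairs $(s_i,b)$ can only be flagged in increasing order of $i$, and at least $k-i+1$ pairs are unflagged during the wait for the $i$-th. Thus $\E[T]\geq k(k+1)/2$.

\subsection{The constant $\rho$}

The statement of \cite[Theorem 7]{tac} mentions only next-state probabilities, but its proof applies $\rho$ to the probability of damage as well. This is necessary. Take one state and two actions, one harmless and the other causing damage with probability $\varepsilon$. All next-state probabilities equal $1$, yet $\E[T]=2/\varepsilon$.

Assumption \ref{ass:rho} follows from the next-state condition when damage is a function of $(s,a,s')$. It also holds when $\rho$ bounds the non-zero entries of the joint kernel $p(s',d\mid s,a)$, as assumed in \cite{l4dc}.

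\section{Proof of Proposition \ref{prop:tail}}\label{app:tail}

The argument is in the spirit of the tail bounds for multiplicative drift (see \cite{gkk}). Bounds in which depth and the logarithm of size are added are familiar from randomized broadcast \cite{fpru}.

Let $(c,\kappa)$ be either $(n,\rho/n)$ or $(2|\cA|,\rho/(2n))$. We show by induction on $t$ that
\begin{equation}\label{eq:pair}
\Prob(x\notin F_t)\leq c^{l-1}(1-\kappa)^t
\quad\text{for all }l\geq1,\ x\in U_l.
\end{equation}
Since $c\geq1$, this holds at $t=0$, and it is enough to treat $x\in U_l\setminus U_{l-1}$. If $l=1$, each step flags an unflagged $x$ with probability at least $\rho/n\geq\kappa$, as required.

If $l\geq2$, then $x$ has a successor $s'$ of probability at least $\rho$ with $\{s'\}\times\cA\subseteq U_{l-1}$. As $x\notin U_{l-1}$, we have $n>|\cA|$. Let $G$ be the event $\{s'\}\times\cA\subseteq F_t$. On $G$ we have $n_t\leq n-|\cA|$, so the next step flags an unflagged $x$ with probability at least $p:=\rho/(n-|\cA|)\leq1$. Therefore
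\begin{align*}
\Prob(x\notin F_{t+1})
&\leq\Prob(x\notin F_t)-p\,\Prob(x\notin F_t,\ G)\\
&\leq(1-p)\,\Prob(x\notin F_t)+p\,\Prob(G^{\mathsf c})\\
&\leq\Big(1-p+\frac{p|\cA|}{c}\Big)c^{l-1}(1-\kappa)^t.
\end{align*}
The last line applies \eqref{eq:pair} to $x$ and to the $|\cA|$ pairs at $s'$. Both choices of $(c,\kappa)$ satisfy $p(1-|\cA|/c)\geq\kappa$, which completes the induction.

By Lemma \ref{lem:unsafe} and a union bound over $U=U_{L+1}$, we get $\Prob(T>t)\leq nc^Le^{-\kappa t}$. This is at most $\delta$ once $t\geq(\ln(n/\delta)+L\ln c)/\kappa$. Taking the better of the two choices proves the proposition. \qed

\begin{thebibliography}{9}

\bibitem{tac}
A.~Castellano, H.~Min, J.~A. Bazerque, and E.~Mallada, ``Learning to act safely with limited exposure and almost sure certainty,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~2979--2994, 2023. Numbering follows arXiv:2105.08748.

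\bibitem{l4dc}
A.~Castellano, H.~Min, J.~A. Bazerque, and E.~Mallada, ``Reinforcement learning with almost sure constraints,'' in \emph{Learning for Dynamics and Control}, 2022. arXiv:2112.05198.

\bibitem{attractor}
K.~Chatterjee, M.~Henzinger, M.~Joglekar, and N.~Shah, ``Symbolic algorithms for qualitative analysis of Markov decision processes with B\"uchi objectives,'' arXiv:1104.3348, 2011.

\bibitem{hajek}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, pp.~502--525, 1982.

\bibitem{heyao}
J.~He and X.~Yao, ``Drift analysis and average time complexity of evolutionary algorithms,'' \emph{Artificial Intelligence}, vol.~127, pp.~57--85, 2001.

\bibitem{lengler}
J.~Lengler, ``Drift analysis,'' arXiv:1712.00964, 2017.

\bibitem{gkk}
A.~G\"obel, T.~K\"otzing, and M.~S. Krejca, ``Intuitive analyses via drift theory,'' arXiv:1806.01919, 2018.

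\bibitem{fpru}
U.~Feige, D.~Peleg, P.~Raghavan, and E.~Upfal, ``Randomized broadcast in networks,'' \emph{Random Structures \& Algorithms}, vol.~1, pp.~447--460, 1990.

\end{thebibliography}

\end{document}
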